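\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{Var}
\newcommand{\tops}[1]{\texorpdfstring{#1}{}}

\begin{document}

\title{A Short Proof of Tomaszewski's Conjecture\\ on Randomly Signed Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keller and Klein (2020) proved Tomaszewski's conjecture: if $\sum_i a_i^2=1$ and $x_1,\ldots,x_n$ are independent uniform signs, then $\Pr[|\sum_i a_ix_i|\le 1]\ge 1/2$. We give a short, self-contained proof that can be checked by hand.

We keep their elimination of variables and their use of induction. Their Berry-Esseen estimates, combinatorial injections and computer checks are replaced by one elementary lemma, derived from the zero-bias identity of Stein's method.
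\end{abstract}

\section{Introduction}

\subsection{Background}

The following question of Tomaszewski was published by Guy~\cite{Guy86} in 1986.

\begin{question}
Let $(a_1,\ldots,a_n)$ be a unit vector in $\mathbb{R}^n$. Must at least half of the $2^n$ sums $\pm a_1\pm\cdots\pm a_n$ lie in $[-1,1]$?
\end{question}

The vector $(1/\sqrt2,1/\sqrt2)$ shows that one cannot ask for more than a half. Holzman and Kleitman~\cite{HK92} obtained the fraction $3/8$. Ben-Tal, Nemirovski and Roos~\cite{BNR02}, who met the question in optimization, obtained $1/3$ by a stopping time argument which they credit to Van der Wal. Refinements of that argument led to $0.406$~\cite{BH17}, to $0.427$~\cite{BHZ21}, and to $0.46$~\cite{DHT20}.

Keller and Klein~\cite{KK22} answered the question affirmatively in 2020. To our knowledge, theirs is the only proof so far. It has seven cases, several of which branch further. It uses comparison inequalities proved by injections on the discrete cube, and a Berry-Esseen inequality derived from Prawitz's smoothing formula. It also relies on computer checks and on long appendices of polynomial inequalities.

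\subsection{Our results}

We give a simpler proof of the theorem of Keller and Klein.

\begin{theorem}\label{thm:main}
If $a_1,\ldots,a_n$ are real numbers with $\sum_i a_i^2=1$, and $x_1,\ldots,x_n$ are independent uniform signs, then $X=\sum_i a_ix_i$ satisfies
\[
\Pr[|X|\le 1]\ge 1/2.
\]
\end{theorem}

The proof has four cases of about a page each. It quotes no result from~\cite{KK22} or elsewhere, and it uses neither Gaussian approximation nor a computer.

\subsection{Our tools}

\paragraph{Local concentration from the zero-bias identity.}
For a standard Gaussian $Z$, integration by parts gives
\[
\Pr[|Z|\le 1]=\E[|Z|\min(|Z|,1)]\ge\Pr[|Z|>1],
\]
which is the Gaussian analogue of Theorem~\ref{thm:main}. Our main tool, Lemma~\ref{lem:local}, is a discrete substitute for the equality here. Its first part says that a randomly signed sum $W$ with variance $1$ and weights in $[0,m]$ satisfies
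\[
\Pr[|W|\le t]\ge\E[|W|\min(|W|,t-m)]\qquad\text{for all }t\ge m.
\]
Conditioning on the two largest terms of $X$ makes up for the loss of $m$ whenever the three largest weights sum to at most $1$. This range includes all sums with $\max_i|a_i|\le1/3$.

The identity behind the lemma is the zero-bias identity of Goldstein and Reinert~\cite{GR97}. Applying such identities to truncated linear functions is standard in Stein's method, where it gives \emph{upper} bounds on the probability of a segment (see~\cite{CGS11}); we use it for lower bounds. The identity was recently applied to Khintchine-type inequalities in~\cite{BMNO25,TT26,Yu26}. In particular, Tang and Tkocz~\cite[Section~5]{TT26} deduce Szarek's inequality from it.

\paragraph{Elimination of variables and induction.}
The other ideas come from~\cite{KK22}: conditioning on the largest terms, bounding several tail probabilities by one Chebyshev-type inequality, and using induction in two places. Section~\ref{sec:case1} is their stopping time argument~\cite[Section~5]{KK22}, with a simpler choice of the auxiliary sum. Section~\ref{sec:case4} follows the plan of their five-variable argument~\cite[Appendix~E]{KK22}, with a different grouping of terms that covers a larger range and needs only a check at six points.

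\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} sets up the induction and lists the cases. Section~\ref{sec:local} proves the local concentration inequalities. The four cases occupy Sections~\ref{sec:case1}--\ref{sec:case4}, and Section~\ref{sec:open} poses two questions.

\section{Preliminaries and Structure of the Proof}\label{sec:prelim}

\subsection{Notation}

\paragraph{Setting.}
A \emph{Rademacher sum} is a real linear combination of finitely many independent uniform signs; its coefficients are its \emph{weights}. We may assume $a_1\ge\cdots\ge a_n\ge0$. We put $a_i=0$ for $i>n$, and abbreviate
\[
a=a_1,\qquad b=a_2,\qquad c=a_3,\qquad s=1-a.
\]

\paragraph{The induction hypothesis.}
By symmetry, Theorem~\ref{thm:main} says that $\Pr[X>1]\le1/4$. We prove this by induction on $n$. For $n=1$ the event is empty, and for $n=2$ it forces $x_1=x_2=1$. So let $n\ge3$. After rescaling, the induction hypothesis states that every Rademacher sum $Y$ with fewer than $n$ terms satisfies
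\begin{equation}\label{eq:IH}
\Pr[Y>d]\le1/4\qquad\text{whenever } d>0\text{ and }\var(Y)\le d^2.
\end{equation}

\paragraph{Elimination of variables.}
To \emph{eliminate $k$ variables} is to set
\[
W=\sum_{i>k}a_ix_i,\qquad R=|W|,\qquad \sigma^2=\var(W)=1-\sum_{i\le k}a_i^2,\qquad G(t)=\Pr[W>t].
\]
Conditioning on $x_1,\ldots,x_k$ gives
\begin{equation}\label{eq:elim}
2^k\Pr[X>1]=\sum_{\pm}G(1\pm a_1\pm\cdots\pm a_k).
\end{equation}
We call the $2^k$ numbers $1\pm a_1\pm\cdots\pm a_k$ \emph{thresholds}. For $k=2$ they are, in nondecreasing order,
\[
t_1=1-a-b,\qquad t_2=1-a+b,\qquad t_3=1+a-b,\qquad t_4=1+a+b.
\]
Since $W$ is symmetric, $G(t)=\Pr[W<-t]$ for all $t$, and $2G(t)=\Pr[R>t]$ for $t\ge0$.

\subsection{A basic lemma -- Markov's inequality for several tails}

\begin{lemma}\label{lem:markov}
Let $R\ge0$ be a finitely supported random variable and let $\theta_1,\ldots,\theta_N\in\mathbb{R}$. Suppose that $\varphi\colon[0,\infty)\to[0,\infty)$ satisfies $\varphi(u)\ge j$ whenever $u>\theta_j$. Then
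\[
\sum_{j=1}^N\Pr[R>\theta_j]\le\E[\varphi(R)].
\]
\end{lemma}

\begin{proof}
If $u$ exceeds exactly $\ell\ge1$ of the $\theta_j$, then one of these has index at least $\ell$. Hence $\sum_j\one\{u>\theta_j\}\le\varphi(u)$ for all $u\ge0$.
\end{proof}

\subsection{Hard cases for the proof}

As pointed out in~\cite{KK22}, the sums with four or nine equal weights are obstacles to any estimate. They have $\Pr[|X|<1]=3/8$ and $63/128$, respectively, so the atoms at $\pm1$ cannot be discarded. These sums lie on the hyperplanes $a+b=1$ and $a+b+c=1$, along which we make our main divisions. The constants $3/5$ and $3/4$ below are chosen for convenience.

\subsection{Structure of the proof}

\paragraph{Case 1: $a+b\ge1$.} A stopping time reduces the claim to~\eqref{eq:IH} (Section~\ref{sec:case1}).

\paragraph{Case 2: $a+b<1$, and either $a+b+c\le1$ or $a\ge3/5$.} We eliminate two variables and use local concentration (Section~\ref{sec:case2}).

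\medskip\noindent What remains is the range
\begin{equation}\label{eq:rest}
a+b<1<a+b+c,\qquad a<3/5,
\end{equation}
which we split in two.

\paragraph{Case 3: $a+b\ge3/4$ or $a+b+a_5\le1$.} We eliminate three variables and use local concentration (Section~\ref{sec:case3}).

\paragraph{Case 4: $a+b<3/4$ and $a+b+a_5>1$.} We eliminate five variables and use~\eqref{eq:IH} together with the second moment (Section~\ref{sec:case4}).

\section{Local Concentration Inequalities for Rademacher Sums}\label{sec:local}

\begin{lemma}\label{lem:local}
Let $W=\sum_i w_ix_i$ be a Rademacher sum with variance $\sigma^2$ and weights in $[0,m]$. Let $R=|W|$ and $t\ge m$. Then:
\begin{enumerate}
\item[(a)] $\E[R\min(R,t-m)]\le\sigma^2\Pr[R\le t]$.
\item[(b)] $\E[R\min(R,t)]\le2\sigma^2\Pr[R\le t]$.
\item[(c)] If $0\le r\le t$, and the weights exceeding $(t-r)/2$ contribute at most $\sigma^2/2$ to the variance, then
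\[
(t-r)\,\E[R\,\one\{R>t\}]\le\sigma^2\big(\Pr[r\le R\le t]+\Pr[R\le t]\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Discard the zero weights. Put $W_i=W-w_ix_i$ and $J_i=[W_i-w_i,W_i+w_i]$. Given $W_i$, the sum $W$ is a uniformly random endpoint of $J_i$. Thus the expected number of endpoints of $J_i$ in a set $B$ is $2\Pr[W\in B]$.

Let $A$ be a finite union of segments, let $F(u)=\int_0^u\one_A$, and let $\pi_i=|J_i\cap A|/|J_i|$ be the proportion of $J_i$ covered by $A$. Averaging over $x_i$ in the $i$th term gives the zero-bias identity
\begin{equation}\label{eq:zero-bias}
\E[WF(W)]=\sum_i\frac{w_i}{2}\,\E[F(W_i+w_i)-F(W_i-w_i)]=\sum_iw_i^2\,\E[\pi_i].
\end{equation}

(a) Take $A=[-(t-m),t-m]$, so that $WF(W)=R\min(R,t-m)$. If an endpoint of $J_i$ lies outside $[-t,t]$, then the half of $J_i$ next to it misses $A$, because $w_i\le m$. So $\pi_i$ is at most half the number of endpoints in $[-t,t]$. Hence $\E[\pi_i]\le\Pr[R\le t]$, and~\eqref{eq:zero-bias} gives the claim.

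(b) If $J_i$ meets a closed segment of length at least $2w_i$, then that segment contains an endpoint of $J_i$. This applies to $[-t,t]$, and so
\begin{equation}\label{eq:no-jump}
\E[\pi_i]\le2\Pr[R\le t]\qquad\text{whenever }A\subseteq[-t,t].
\end{equation}
Now take $A=[-t,t]$ in~\eqref{eq:zero-bias}.

(c) Take $A=[-t,-r]\cup[r,t]$, so that $WF(W)\ge(t-r)R\,\one\{R>t\}$. When $w_i\le(t-r)/2$, the observation in~(b) applies to both segments of $A$, and gives $\E[\pi_i]\le2\Pr[r\le R\le t]$. For the other weights, whose squares sum to some $v\le\sigma^2/2$, use~\eqref{eq:no-jump}. Then~\eqref{eq:zero-bias} is at most
\[
2(\sigma^2-v)\Pr[r\le R\le t]+2v\Pr[R\le t].
\]
This is nondecreasing in $v$, and at $v=\sigma^2/2$ it is the asserted bound.
\end{proof}

\section{Theorem~\ref{thm:main} for \tops{$a_1+a_2\ge1$}, via a Stopping Time}\label{sec:case1}

\paragraph{Elimination step.}
Eliminate two variables and put $L=-t_1=a+b-1$. Then $0\le L\le t_2$ and $G(t_1)=\Pr[W<L]$. By~\eqref{eq:elim}, we have to show
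\begin{equation}\label{eq:goal1}
\Pr[W<L]+\Pr[W>t_2]+\Pr[W>t_3]+\Pr[W>t_4]\le1.
\end{equation}

\paragraph{Inductive step.}
Reveal $x_3,x_4,\ldots$ in turn, and stop at the first $k\ge3$ for which $y=\sum_{i=3}^ka_ix_i$ is at least $L$. We prove~\eqref{eq:goal1} conditionally on the revealed signs. If we never stop, then $W<L$ and the left side equals $1$.

Suppose we stop at $k$. Then $0\le y-L\le a_k$, and $W=y+W'$, where $W'=\sum_{i>k}a_ix_i$ is independent of the revealed signs. Regard $k$ and $y$ as constants, and define
\[
Y=(a-y)x_1+(b-y)x_2+W',\qquad d=1-y.
\]
The sum $Y$ has fewer than $n$ terms. Moreover, $d\ge2-(a+b+a_k)\ge2-\sqrt3>0$, and
\[
d^2-(a-y)^2-(b-y)^2=1-a^2-b^2+L^2-(y-L)^2\ge1-a^2-b^2-a_k^2\ge\var(W').
\]
So~\eqref{eq:IH} gives $4\Pr[Y>d]\le1$. After conditioning on $x_1,x_2$, this reads
\[
\Pr[W'>y-L]+\Pr[W'>t_2-y]+\Pr[W'>t_3-y]+\Pr[W'>t_4-3y]\le1.
\]
The first term equals $\Pr[W'<L-y]$ by symmetry. The last is at least $\Pr[W'>t_4-y]$, since $y\ge0$. This proves the conditional form of~\eqref{eq:goal1}.

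\section{Theorem~\ref{thm:main} for \tops{$a_1+a_2+a_3\le1$} or \tops{$a_1\ge3/5$}}\label{sec:case2}

In Case~2 we have $a+b<1$, and one of the following holds:
\[
\text{(i) }\ a+b+c\le1,\qquad\qquad\text{(ii) }\ a+b+c>1\ \text{ and }\ a\ge3/5.
\]

\paragraph{Elimination step.}
Eliminate two variables. All four thresholds are positive, and so is $\sigma$. By~\eqref{eq:elim}, we have to show $\sum_{j=1}^4\Pr[R>t_j]\le2$. Put $\gamma=t_2/t_4$. The identity $st_4=\sigma^2+bt_2$ gives
\begin{equation}\label{eq:sigma2}
\sigma^2/t_4=s-\gamma b.
\end{equation}

\paragraph{Local concentration step.}
Set
\[
\kappa=\frac12,\quad\lambda=\frac{\max(0,\,t_1-2(a-c))}{t_4}\quad\text{in (i)},\qquad\qquad\kappa=\lambda=0\quad\text{in (ii)}.
\]
Both $\gamma$ and $\lambda$ lie in $[0,1]$. For $u\ge0$, define
\begin{align*}
f(u)&=\kappa(1-\lambda)\min(u,t_1)+(1+\lambda-\gamma)\min(u,t_2-c)+\gamma\min(u,t_3-c),\\
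\varphi(u)&=\frac{uf(u)}{\sigma^2}+(1-\lambda)\one\{u>t_1\}+(1+\lambda-\gamma)\one\{u>t_2\}+\gamma\one\{u>t_3\}.
\end{align*}
We use Lemma~\ref{lem:local} with $m=c$. Part~(a) applies at $t_2$ and $t_3$. In~(i) we have $c\le t_1$, so part~(b) applies at $t_1$; in~(ii) the first term of $f$ vanishes. In both situations,
\[
\frac{\E[Rf(R)]}{\sigma^2}\le(1-\lambda)\Pr[R\le t_1]+(1+\lambda-\gamma)\Pr[R\le t_2]+\gamma\Pr[R\le t_3],
\]
that is, $\E[\varphi(R)]\le2$. The function $uf(u)$ is nonnegative and nondecreasing, so Lemma~\ref{lem:markov} finishes the case once we check that
\begin{equation}\label{eq:four}
t_1f(t_1)\ge\lambda\sigma^2,\qquad t_2f(t_2)\ge\gamma\sigma^2,\qquad t_3f(t_3)\ge\sigma^2,\qquad t_4f(t_4)\ge2\sigma^2.
\end{equation}
Note that $t_3-c\ge t_2-c=s+(b-c)\ge s\ge t_1$.

\paragraph{Proving~\eqref{eq:four} at $t_1$.}
We may assume $\lambda>0$. Then we are in~(i) and $f(t_1)\ge\frac32t_1$, so it suffices to show $\lambda\sigma^2\le\frac32t_1^2$. Put $p=a+b$, so that $\sigma^2\le1-p^2/2$.

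If $p^2\le1/2$, then $\sigma^2\le\frac32(1-p^2)=\frac32t_1t_4$, and we are done because $\lambda\le t_1/t_4$.

If $p^2>1/2$, then $p>7/10$ and $\sigma^2<3/4$. From $c\le t_1$ and $2a\ge p$ we get
\[
0<\lambda(1+p)\le3t_1-p=3-4p.
\]
Hence $\lambda<2/17$ and $t_1=1-p>1/4$. Therefore $\lambda\sigma^2<\frac3{34}<\frac3{32}<\frac32t_1^2$.

\paragraph{Proving~\eqref{eq:four} at $t_2$.}
By~\eqref{eq:sigma2}, $f(t_2)\ge t_2-c\ge s\ge\sigma^2/t_4$. Multiply by $t_2$.

\paragraph{Proving~\eqref{eq:four} at $t_3$ and $t_4$.}
We have
\[
f(t_3)=f(t_4)=\kappa(1-\lambda)t_1+(1+\lambda)(s+b-c)+2\gamma(a-b).
\]
Also $t_4\le2t_3$, as $3b\le1+a$. So only the inequality at $t_4$ needs proof. By~\eqref{eq:sigma2},
\[
f(t_4)-\frac{2\sigma^2}{t_4}\ge D,\qquad\text{where}\qquad D=2\gamma a+(b-c)-(1-\lambda)(s-\kappa t_1).
\]
In~(i), $s-\kappa t_1=t_2/2=\gamma t_4/2$. Using $b-c\ge\gamma(b-c)$ and the definition of $\lambda$, we get
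\[
D\ge\frac\gamma2\big(4a+2(b-c)-(1-\lambda)t_4\big)=\frac\gamma2\big(\lambda t_4-t_1+2(a-c)\big)\ge0.
\]
In~(ii), we have $b>s/2$ and $3a-1\ge2s$. Hence
\[
t_4D\ge2at_2-st_4=b(3a-1)-s^2\ge0.
\]

\section{Theorem~\ref{thm:main} for \tops{$a_1+a_2\ge3/4$} or \tops{$a_1+a_2+a_5\le1$}}\label{sec:case3}

This is Case~3, so~\eqref{eq:rest} holds as well.

\paragraph{Elimination step.}
Eliminate three variables; $\sigma>0$ because $a^2+b^2+c^2\le(a+b)^2<1$. Put $\eta=1-a-b$. The eight thresholds are $\eta-c$, $\eta+c$, $T=1-a+b-c$, and
\begin{gather*}
\theta_1=1-|a-b-c|,\qquad\theta_2=1+|a-b-c|,\\
\theta_3=1+a-b+c,\qquad\theta_4=1+a+b-c,\qquad\theta_5=1+a+b+c.
\end{gather*}
They satisfy $0<c-\eta<c+\eta\le T\le\theta_j$. Since $2G(\eta-c)=2-\Pr[R\ge c-\eta]$, formula~\eqref{eq:elim} turns our task into
\begin{equation}\label{eq:goal3}
\sum_{j=1}^5\Pr[R>\theta_j]\le1+q,\qquad\text{where}\quad q=\Pr[c-\eta\le R\le c+\eta]+\Pr[R\le T].
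\end{equation}

\paragraph{Local concentration step.}
By Lemma~\ref{lem:local}(a),(b) with $m=c$ and $t=T$, the inequality
\begin{equation}\label{eq:h}
h\,\E[R\,\one\{R>T\}]\le\sigma^2q
\end{equation}
holds for $h=T-c$ and for $h=T/2$.

If $a+b<3/4$, it also holds for $h=2\eta$. Indeed, the hypothesis of Case~3 then gives $a_5\le\eta$, so $a_4$ is the only weight of $W$ that can exceed $\eta$. Furthermore $a_4^2\le\sigma^2/2$, because
\[
a^2+b^2+c^2+2a_4^2\le(a+b)^2+b^2<(3/4)^2+(3/8)^2<1.
\]
Thus Lemma~\ref{lem:local}(c) applies with $r=c-\eta$ and $t=c+\eta\le T$, and yields~\eqref{eq:h}.

Let $h$ be the largest of these two or three values, and put $\varphi(u)=(u^2+hu\one\{u>T\})/\sigma^2$. Then $\E[\varphi(R)]\le1+q$. By Lemma~\ref{lem:markov}, the inequality~\eqref{eq:goal3} follows from
\begin{equation}\label{eq:five}
\theta_j(\theta_j+h)\ge j\sigma^2\qquad(j=1,\ldots,5).
\end{equation}

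\paragraph{Auxiliary estimates.}
Put $S=a+b+c>1$. We have $h\ge T/2\ge s/2$ and $b+c>s$. The Cauchy-Schwarz inequality gives
\[
2\sigma^2\le2(1-a^2)-s^2=s(1+3a)\qquad\text{and}\qquad\sigma^2\le1-S^2/3\le2/3.
\]

\paragraph{Proving~\eqref{eq:five} for $j=1$.}
If $a\le b+c$, then $\theta_1=1-c+(a-b)$, while $T=1-c-(a-b)$. Hence
\[
\theta_1(\theta_1+T/2)\ge\tfrac32(1-c)^2=1-3c^2+\tfrac12(1-3c)^2\ge\sigma^2.
\]
Otherwise $\theta_1=s+b+c\ge2s$. As $s>2/5$, we get $\theta_1(\theta_1+h)\ge5s^2>2s\ge\sigma^2$.

\paragraph{Proving~\eqref{eq:five} for $j=2$.}
We have $\theta_2\ge\max(2s,1)$. For $a\le1/2$, the left side is at least $5s^2\ge s(1+3a)\ge2\sigma^2$. For $a\ge1/2$, it is at least
\[
1+s/2=s(1+3a)+\tfrac12(2a-1)(3a-1)\ge2\sigma^2.
\]

\paragraph{Proving~\eqref{eq:five} for $j=3$ and $j=5$.}
Put $y=a-b+c=1-T$, so that $c\le y\le1$. Then $h\ge T-c\ge1-2y$, and hence $\theta_3(\theta_3+h)\ge(1+y)(2-y)\ge2\ge3\sigma^2$. For $j=5$, simply $\theta_5^2>4>5\sigma^2$.

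\paragraph{Proving~\eqref{eq:five} for $j=4$.}
If $a+b<3/4$, we use $h\ge2\eta$. Since $\theta_4\ge1+S/3$ and $\theta_4+2\eta=3-S$,
\[
\theta_4(\theta_4+2\eta)\ge3-S^2/3\ge4(1-S^2/3)\ge4\sigma^2.
\]
If $a+b\ge3/4$, we use $h\ge T/2$. With $z=b-c\ge0$,
\begin{align*}
2\theta_4(\theta_4+T/2)-8\sigma^2&=(1+a+z)(3+a+3z)-8\big(1-a^2-b^2-(b-z)^2\big)\\
&=(5a-2)^2+\big((4b)^2-(3-4a)^2\big)+z(6+4a-16b)+11z^2.
\end{align*}
All four terms are nonnegative, because $4b\ge3-4a>0$ and $6+4a-16b\ge6-12b>0$.

\section{The Remaining Case: \tops{$a_1+a_2<3/4$} and \tops{$a_1+a_2+a_5>1$}}\label{sec:case4}

\paragraph{Elimination step.}
Here $a_5>0$, so $n\ge5$. Eliminate five variables, and index the thresholds by the sets $I\subseteq\{1,\ldots,5\}$ of plus signs. For example,
\[
T_{14}=1+a_1-a_2-a_3+a_4-a_5.
\]
By~\eqref{eq:elim}, we have to show $\sum_IG(T_I)\le8$. We bound ten of the $32$ terms by symmetry, six by induction, and sixteen by the second moment.

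\paragraph{Symmetry step.}
If $u+v\ge0$, then $G(u)+G(v)=\Pr[W>u]+\Pr[W<-v]\le1$. In each of the pairs
\[
(I,J)=(\emptyset,345),\quad(2,45),\quad(3,25),\quad(4,35),\quad(5,34),
\]
the two sets are disjoint and together omit exactly two indices $i,j$. Hence $T_I+T_J=2(1-a_i-a_j)>0$, and these ten terms contribute at most $5$.

\paragraph{Inductive step.}
We use a two-threshold form of~\eqref{eq:IH}, which goes back to Dzindzalieta~\cite{Dz14}. If a Rademacher sum $Y$ has at most $n-2$ terms, then
\begin{equation}\label{eq:pair}
\Pr[Y>u]+\Pr[Y>v]\le1/2\qquad\text{whenever }u+v>0\text{ and }uv\ge\var(Y).
\end{equation}
To see this, apply~\eqref{eq:IH} to $Y+\frac{u-v}2x_0$, where $x_0$ is a new sign, with $d=\frac{u+v}2$.

First take $Y=a_5x_5+W$, $u=1-z$ and $v=1+z$, where $z=a_2+a_3+a_4-a_1$. Then
\[
uv-\var(Y)=2\big(a_1(a_2+a_3+a_4)-a_2a_3-a_3a_4-a_4a_2\big)\ge0.
\]
Conditioning on $x_5$ in~\eqref{eq:pair}, we get
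\[
G(T_1)+G(T_{15})+G(T_{234})+G(T_{2345})\le1.
\]
Next take $Y=W$, $u=T_{14}$ and $v=T_{23}$. Then $u+v=2(1-a_5)>0$, and
\begin{align*}
\tfrac12(uv-\sigma^2)={}&(a_1+a_4)(a_2+a_3)-a_1a_4-a_2a_3-a_5(1-a_5)\\
={}&a_4(a_1+a_2+a_3-1)+(a_1-a_4)(a_2-a_4)\\
&+(a_1-a_2)(a_3-a_4)+(a_4-a_5)(1-a_4-a_5)\ge0.
\end{align*}
So $G(T_{14})+G(T_{23})\le1/2$. These six terms contribute at most $3/2$.

\paragraph{Chebyshev-type step.}
Let $\theta_1,\ldots,\theta_{16}$ be the remaining thresholds $T_I$, with the sets $I$ listed in the order
\[
24\ \big|\ 13,12\ \big|\ 245,235\ \big|\ 145,135,134\ \big|\ 125,124,123\ \big|\ 1345,1245,1235,1234,12345.
\]
The six blocks end at positions $1,3,5,8,11,16$, and each block starts with its smallest threshold. By Cauchy-Schwarz, $a_1+\cdots+a_5+2\sigma\le3$. In other words,
\[
\sigma\le\rho,\qquad\text{where}\qquad\rho=\tfrac12(3-a_1-\cdots-a_5)>0.
\]
Both $\rho$ and the thresholds are affine functions of $(a_1,\ldots,a_5)$. This point lies in the simplex given by the six inequalities
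\[
a_1\ge a_2\ge a_3\ge a_4\ge a_5,\qquad a_1+a_2+a_5\ge1,\qquad a_1+a_2\le3/4.
\]
So a bound $T_I\ge\mu\rho$ need only be checked at the six vertices, each of which makes five of the inequalities tight and the sixth strict. The table lists the vertices and the values there, all multiplied by $24$, followed by the smallest ratio $\mu=T_I/\rho$ in each column.
\[
\begin{array}{c|c|cccccc}
(a_1,\ldots,a_5)&\rho&T_{24}&T_{13}&T_{245}&T_{145}&T_{125}&T_{1345}\\ \hline
(8,8,8,8,8)&16&16&16&32&32&32&48\\
(9,9,9,9,9)&13.5&15&15&33&33&33&51\\
(9,9,9,9,6)&15&18&18&30&30&30&48\\
(9,9,9,6,6)&16.5&15&21&27&27&33&45\\
(9,9,6,6,6)&18&18&18&30&30&36&42\\
(12,6,6,6,6)&18&12&24&24&36&36&48\\ \hline
\mu&&2/3&1&4/3&18/11&2&7/3\\
\lfloor3\mu^2\rfloor&&1&3&5&8&12&16
\end{array}
\]
Comparing the last row with the positions at which the blocks end, we see that $\theta_j>0$ and $3\theta_j^2/\rho^2\ge j$ for every $j$. Lemma~\ref{lem:markov} with $\varphi(u)=3u^2/\rho^2$ now gives
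\[
\sum_{j=1}^{16}G(\theta_j)=\frac12\sum_{j=1}^{16}\Pr[R>\theta_j]\le\frac{3\sigma^2}{2\rho^2}\le\frac32.
\]
Altogether, $\sum_IG(T_I)\le5+\frac32+\frac32=8$. This settles the last case, and Theorem~\ref{thm:main} follows by induction. \qed

\section{Open Problems}\label{sec:open}

\paragraph{A proof without cases.}
We use induction in Cases~1 and~4, and the zero-bias identity in Cases~2 and~3. Is there one argument that treats all weight vectors alike?

\paragraph{The lower bound on the tail.}
Hitczenko and Kwapie\'n conjectured that $\Pr[X\ge1]\ge7/64$ for every Rademacher sum $X$ of variance $1$. Hollom and Portier~\cite{HP23} proved this with computer assistance. Can~\eqref{eq:zero-bias} replace the computation there too?

\end{document}
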